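\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{The Price of Quantizing First: Tight Bounds for\\
Locally Private Quantization from vqSGD to SSTQ}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many locally private gradient compressors draw a data-independent index from $N$ values, round the input to one of $M=2^b$ labels, and pass the label through an $\epsilon$-LDP randomizer. Javanmard, Woodruff and Mirrokni showed that, for $\epsilon\le1$, vqSGD ($N=1$) has mean squared error $\Theta(d^3/\epsilon^2)$, whereas their SSTQ ($N=\Theta(d)$) has error $O(2^bd/\epsilon^2)$. We determine how far these results can be improved. (1) We find the minimax error of the entire class up to absolute constants, for every $\epsilon$, every number of clients, and all $N,M$ with $NM\ge8d$. The lower bound allows arbitrary quantizers, unlimited output length, interaction and any estimator. With no index and $b\ge2\log_2d$, the error is $\Theta(d^2/(\epsilon^2\min\{b,d\}))$, and matching the order of SSTQ requires $Nb=\Omega(d)$. (2) We find the optimal error of Flat Randomized Response over all vector codebooks. Both the cubic rate of vqSGD and the factor $2^b$ of SSTQ are unavoidable. (3) With no index, we obtain the exact leading constant for every fixed $\epsilon$.
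\end{abstract}

\section{Introduction and Motivation}

A client in federated learning often has to compress a vector $x$ in the unit ball of $\R^d$ and also protect it with local differential privacy (LDP). A common solution is to quantize first and then randomize the resulting label. Privacy can then be checked on a finite channel, and it holds whatever the quantizer does.

Schemes of this kind differ greatly in accuracy. In vqSGD~\cite{vqsgd}, the label is a vertex of a cross-polytope and the channel is Flat Randomized Response (Flat-RR). Javanmard, Woodruff and Mirrokni~\cite[Theorem A.1]{sstq} computed its mean squared error (MSE) to be $\Theta(d^3/\epsilon^2)$ for $\epsilon\le1$. Their own scheme, SSTQ, sends the index of a random Kashin coefficient in the clear and randomizes only the $b$-bit rounding of that coefficient. With an optimized codebook its MSE is $O(2^bd/\epsilon^2)$~\cite[Theorem 4.3]{sstq}.

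For constant $b$, both messages have $\log_2d+O(1)$ bits, yet the errors differ by a factor $d^2$. The gap might come from the polytope, from the randomizer, or from the index. We show that a better polytope recovers at most a constant, a better randomizer recovers one factor of $d$, and at this label length only the index can recover the other. Table~\ref{tab} lists some special cases of our formulas.

\begin{table}[ht]
\centering
\caption{Order of the optimal single-message MSE over all quantizers and decoders, for $\epsilon\le1$ and $NM\ge8d$. Every entry is both an upper and a lower bound.}
\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Index values $N$} & \textbf{Labels $M$} & \textbf{Flat-RR} & \textbf{Best randomizer}\\
\midrule
$1$ (as in vqSGD) & $\Theta(d)$ & $d^3/\epsilon^2$ & $d^2/\epsilon^2$\\
$1$ & $2^b$, \ $2\log_2d\le b\le d$ & $2^bd^2/\epsilon^2$ & $d^2/(b\epsilon^2)$\\
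$1\le N\le d$ & $\Theta(d/N)$ & $d^3/(N^2\epsilon^2)$ & $d^2/(N\epsilon^2)$\\
$\Theta(d)$ (as in SSTQ) & $2^b$ & $2^bd/\epsilon^2$ & $d/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
Logarithms are natural unless a base is shown, and $\asymp$ hides absolute constants. Put
\begin{equation}\label{eq:par}
\kappa=e^\epsilon+e^{-\epsilon}-2,\qquad k=\max\{1,d/N\},\qquad r=\log(e+M/k),
\end{equation}
\begin{equation}\label{eq:Lambda}
\Lambda=\min\Big\{d,\ r,\ \log\big(1+\kappa\min\{1,r/k\}\big)\Big\}.
\end{equation}
Here $k$ is the number of dimensions per index value, and $r$ is the label length left over after naming one of them. For $\epsilon\le1$ we have $\kappa\asymp\epsilon^2$.

\begin{itemize}[leftmargin=*]
\item \textbf{The minimax rate:} With $n$ messages, the optimal error of any scheme that quantizes first is of order $\min\{1,d/(n\Lambda)\}$ (Theorem~\ref{thm:main}). A block version of SSTQ attains it with $\lceil\log_2N\rceil+b$ bits and no shared randomness.
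\item \textbf{Flat-RR with arbitrary codebooks:} We give a second tight formula for the case in which the randomizer is Flat-RR (Theorem~\ref{thm:flat}). It extends the cubic bound of~\cite{sstq} to every polytope and shows that their $O(2^b)$ bound is optimal.
\item \textbf{An exact constant:} For $N=1$, fixed $\epsilon$ and $1\ll r\ll\sqrt d$, the optimal MSE is $(2+o(1))\,d^2/(\kappa r)$ (Theorem~\ref{thm:sharp}).
\item \textbf{Optimization:} The same quantity $\Lambda$ determines the minimax rate of stochastic convex optimization from such messages (Corollary~\ref{cor:sco}).
\end{itemize}

\subsection{Distinctions from Prior Lower Bounds}
The closest earlier result is the rate $d/(n\min\{\epsilon^2,\epsilon,b\})$ of Chen, Kairouz and \"Ozg\"ur~\cite{cko} for $b$-bit $\epsilon$-LDP messages. Duchi and Rogers~\cite{dr} proved the privacy part for interactive protocols. Theorem~\ref{thm:main} reduces to this known rate when $N\ge d$. For smaller $N$ it differs in two ways.

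First, those bounds use only the privacy and the length of the final message. They therefore cannot distinguish vqSGD from SSTQ. Our bound uses the fact that the randomizer sees only a label, and it is larger by as much as a factor $d$.

Second, the earlier evidence against separate compression and privatization that we know of consists of calculations for particular schemes, such as PrivUnit followed by sampling~\cite{cko} and the cross-polytope followed by Flat-RR~\cite{sstq}. We bound every quantizer followed by every randomizer.

\section{Related Work and Mathematical Preliminaries}
\subsection{Related Work}
\textbf{Private Compression.} Kashin representations were applied to private mean estimation in~\cite{fgv,cko}. Feldman and Talwar~\cite{ft} compress general randomizers with pseudorandom generators. Chaudhuri, Guo and Rabbat~\cite{cgr} numerically optimize the channel that follows a scalar quantizer. Our block scheme combines SSTQ with the Recursive Hadamard Response of~\cite{cko}.

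\textbf{Limited Shared Randomness.} Consistent estimation from $b$-bit messages needs about $\log_2d-b$ shared bits~\cite{cko}. This is a feasibility threshold, $NM\gtrsim d$, and our results describe the error above it. Trade-offs in the number of shared bits are also known for goodness-of-fit testing~\cite{achst}.

\textbf{Sources of Our Techniques.} The main lower bound conditions on a few extra samples. This idea comes from Maurey's empirical method and from pinning lemmas~\cite{montanari}, and we use it in the manner of Yang and Barron~\cite{yb}. The use of \v{S}id\'ak's inequality for polytopes with few vertices is due to Gluskin~\cite{gluskin}. The construction for Theorem~\ref{thm:sharp} borrows the density $1/(e^\epsilon+1)$ from subset selection~\cite{yebarg} and the net argument for random polytopes from Nasz\'odi~\cite{naszodi}.

\subsection{Mathematical Preliminaries}
Write $\norm{\cdot}$ for the Euclidean norm and $B_2^d$ for its unit ball. Throughout, $\epsilon>0$, $N\ge1$ and $M\ge2$. A \emph{quantizer} $\lambda(\cdot\mid x)$ is any Markov kernel from $B_2^d$ to $[M]$. A \emph{randomizer} $W$ is a channel from $[M]$ to an arbitrary output space whose densities satisfy $W_v(z)\le e^\epsilon W_{v'}(z)$ for all $v,v',z$.

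\begin{definition}[Pipeline]
An $(N,M,\epsilon)$-pipeline draws an index $J\in[N]$ from a fixed law $w$, a label $V\sim\lambda_J(\cdot\mid x)$, and an output $Z$ by applying to $V$ a randomizer that may depend on $J$. It sends $(J,Z)$, which is decoded as $\hat x=\varphi(J,Z)\in\R^d$. Its MSE is $\sup_x\E\norm{\hat x-x}^2$ and its bias is $\sup_x\norm{\E\hat x-x}$. We write $\MSE^*$ for the infimum of the MSE over unbiased pipelines.
\end{definition}

Both variants of SSTQ are pipelines, as are SQKR~\cite{cko} and vqSGD with randomized response. Our main lower bound holds in a wider model.

\begin{definition}[Protocol]
Let $X_1,\dots,X_n$ be i.i.d.\ from an unknown law $P$ on $B_2^d$. At step $i$ of an $(N,M,\epsilon)$-protocol, the server uses its own randomness and $Z_1,\dots,Z_{i-1}$ to choose a quantizer and a randomizer. It receives the result $Z_i$ of applying them to $X_i$ in that order. At most $N$ distinct quantizers may be used in any run. We write $\mathcal R_n^*$ for the infimum of $\sup_P\E\norm{\hat\mu-\E_PX}^2$ over protocols and estimators $\hat\mu$.
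\end{definition}

We use the following published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Kashin representations}~\cite{lv}. There is an absolute $K$ such that, for every $d$, some $\Phi\in\R^{d\times2d}$ with $\Phi\Phi^\top=I_d$ represents each $x\in B_2^d$ as $\Phi y$ with $\norm y_\infty\le B:=K/\sqrt d$.
\item \emph{\v{S}id\'ak's inequality}~\cite{sidak}. For a standard Gaussian vector $g$, the probability that $|\ip{u_i}g|\le\tau_i$ for all $i$ is at least the product of the individual probabilities. If $\norm{u_i}\le1$ and $\tau_i^2\ge2$, it is therefore at least $\prod_i(1-e^{-\tau_i^2/2})\ge\exp(-2\sum_ie^{-\tau_i^2/2})$.
\item \emph{Chernoff's bound.} For $g$ standard Gaussian in $\R^D$ and $0<a<1$, we have $\Pr(\norm g^2\le aD)\le(ae^{1-a})^{D/2}$.
\item \emph{The Blaschke--Santal\'o inequality.} Let $\operatorname{vr}(\mathcal C)=(\operatorname{vol}\mathcal C/\operatorname{vol}B_2^d)^{1/d}$. An origin-symmetric convex body and its polar satisfy $\operatorname{vr}(\mathcal C)\operatorname{vr}(\mathcal C^\circ)\le1$.
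\item \emph{The net theorem}~\cite{behw}. There is an absolute $C$ such that, for any law on $\R^d$ and $0<\vartheta<1$, an i.i.d.\ sample of size at least $C(d/\vartheta)\log(2/\vartheta)$ meets all closed halfspaces of mass at least $\vartheta$, with probability at least $1/2$.
\end{enumerate}

\section{Block SSTQ and the Minimax Rate}

\textbf{The Block SSTQ Pipeline.} The parameters are powers of two $h$, $t\le h$ and $G=G_1G_2$, and an integer $N'\le N$ with $D:=N'Gh\ge2d$. They are chosen in Appendix~\ref{app:upper}. Pad $\Phi$ with zero columns so that it has $D$ columns. Split the coordinates into blocks of length $h$ indexed by $[N']\times[G_1]\times[G_2]$, and split each block into sub-blocks of length $t$. Let $H$ be a $\pm1$ Hadamard matrix of order $G_1$.

Flat-RR on $A$ symbols keeps its input with probability $\alpha_A=(e^\epsilon-1)/(e^\epsilon-1+A)$, and otherwise outputs a uniformly random symbol.

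\begin{algorithm}[ht]
\caption{Block SSTQ}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Index:} Draw $J$ uniformly from $[N']$.
\STATE \textbf{Quantizer:} Write $x=\Phi y$ as in (F1). Draw $(g_1,g_2)$ uniformly, and draw $\sigma\in\{\pm1\}^h$ with mean $y_{J,g_1,g_2}/B$. The label is $(g_1,g_2,\sigma)$.
\STATE \textbf{Randomizer:} Draw a sub-block $a\in[h/t]$ and a row $\ell\in[G_1]$ uniformly. Apply Flat-RR on $G_22^t$ symbols to $(g_2,H_{\ell g_1}\sigma_a)$, obtaining $(g',\sigma')$. Output $Z=(a,\ell,g',\sigma')$.
\STATE \textbf{Decoder:} Let $\tilde y\in\R^D$ equal $H_{\ell i}\sigma'$ on sub-block $a$ of block $(J,i,g')$ for each $i\in[G_1]$, and zero elsewhere. Return $\hat x=\frac{DB}{t\alpha'}\Phi\tilde y$, where $\alpha'=\alpha_{G_22^t}$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theoretical Guarantees.} The next theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Minimax rate of quantizing first]\label{thm:main}
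If $NM\ge8d$, then
\[
\mathcal R_n^*\asymp\min\Big\{1,\frac d{n\Lambda}\Big\}\quad\text{for every }n\ge1,
\qquad\text{and}\qquad 1+\MSE^*\asymp\frac d\Lambda .
\]
Block SSTQ attains the single-message bound with $Z$ taking at most $M$ values. Both lower bounds hold for all $N$ and $M$, and the second holds for every pipeline of bias at most $1/2$.
\end{theorem}

The means $\E\hat x$ of a pipeline lie in an affine space of dimension at most $N(M-1)$. Unbiasedness therefore forces $NM>d$, so the hypothesis $NM\ge8d$ costs at most three bits.

\begin{remark}[The index is necessary]
For $\epsilon\le1$, an MSE of $O(d/\epsilon^2)$ requires $r=\Omega(k)$, and hence $Nb=\Omega(d)$. With labels of $O(\log d)$ bits, the index must have at least $\log_2d-\log_2\log d-O(1)$ bits. With no index, the label must have $\Omega(d)$ bits. For large $\epsilon$ and $r\le k$, the last term of~\eqref{eq:Lambda} shows that quantizing first wastes $\log(k/r)$ of the privacy budget.
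\end{remark}

The lower bound rests on the following idea. For each quantizer, give the server the histogram of $s\approx k/r$ unrandomized labels of $x$. A histogram has only about $sr$ nats, so all $N$ of them together reveal a small fraction of $x$. Yet they predict the output law of \emph{every} randomizer to within $\chi^2$-divergence $\kappa/s$. Each real message then adds at most $\log(1+\kappa/s)$ nats.

\begin{remark}[Weaker privacy]
This argument uses only that $\chi^2(W_v\|W_{v'})\le\kappa$ for all labels. It thus applies under R\'enyi privacy of order two with parameter $\log(1+\kappa)$, and so covers Gaussian noise added after quantization.
\end{remark}

\section{Flat Randomized Response with Arbitrary Codebooks}

Let $\MSE^*_{\rm flat}$ be the infimum of the MSE over unbiased pipelines whose randomizer is Flat-RR on all $M$ labels. The codewords $\varphi(j,v)$ may be any vectors. As in~\cite{sstq}, they may be repeated.

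\begin{theorem}[Optimal MSE of Flat-RR]\label{thm:flat}
Let $\eta=e^\epsilon-1$. If $NM\ge8d$, then
\[
1+\MSE^*_{\rm flat}\asymp\Big(1+\frac M\eta\Big)\frac d{\min\{d,\ r,\ \log(1+\eta/k)\}} .
\]
The lower bound holds for all $N$ and $M$, and for every such pipeline of bias at most $1/2$.
\end{theorem}

Appendix~\ref{app:flat} contains the proof. For $\epsilon\le1$ the rate is $Mkd/\epsilon^2$. When $N=1$, unbiasedness needs $M>d$, so every polytope has error $\Omega(d^3/\epsilon^2)$. No condition on the norms or the centering of the codewords is needed (compare~\cite[Remark A.2]{sstq}). When $N\ge d$ the rate is $2^bd/\epsilon^2$. Hence no frame, rounding rule or vector codebook improves the order of~\cite[Theorem 4.3]{sstq} in this regime.

\section{The Exact Constant without an Index}

When $N=1$, a volume argument and a random binary codebook agree to first order.

\begin{theorem}[Leading constant]\label{thm:sharp}
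Fix $\epsilon>0$ and $N=1$. Let $d\to\infty$ with $r\to\infty$ and $r=o(\sqrt d)$. Then
\[
\MSE^*=(2+o(1))\,\frac{e^\epsilon}{(e^\epsilon-1)^2}\cdot\frac{d^2}{\log(M/d)} .
\]
\end{theorem}

The range includes labels of $A\log_2d$ bits for every fixed $A>1$. The proof appears in Appendix~\ref{app:sharp}.

\section{Federated Learning Convergence Analysis}

Theorem~\ref{thm:main} gives the optimal order of $1+\omega$, where $\omega$ is the compression parameter in the convergence bound of~\cite[Theorem 6.2]{sstq}. For convex problems, no other server algorithm can compensate for it. Consider minimizing $\E f(u;X)$ over $u\in B_2^d$, where $f(\cdot\,;X)$ is convex with subgradients in $B_2^d$. At each of $n$ steps the server picks a point $u$. It then receives a fresh stochastic subgradient at $u$ through an $(N,M,\epsilon)$-protocol.

\begin{corollary}[Convex optimization]\label{cor:sco}
If $NM\ge8d$, the minimax expected excess loss is of order $\min\{1,\sqrt{d/(n\Lambda)}\}$.
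\end{corollary}

See Appendix~\ref{app:sco} for the proof. Quantizers may be chosen adaptively, so the lower bound applies with $N=T$ to a server that broadcasts one new quantizer in each of $T$ rounds.

\bigskip
\noindent\textbf{Conclusion and Limitations.} Among schemes that quantize first, the index of SSTQ is necessary, and its optimized Flat-RR bound is tight for $\epsilon\le1$. Our lower bounds concern randomizers that protect every pair of labels. They do not cover mechanisms whose privacy relies on the quantizer's own randomness. We leave open the range $d<NM<8d$, the exact constant for $N>1$, and a matching lower bound for non-convex optimization.

\appendix

\section{Proofs for the Minimax Rate}\label{app:main}

\subsection{Predicting a Randomizer from a Few Labels}

\begin{lemma}\label{lem:predict}
Let $W$ be a randomizer, $\lambda$ a law on $[M]$, and $Q=\sum_v\lambda_vW_v$. Let $F$ be the histogram of $s\ge0$ independent draws from $\lambda$. There is a law $\hat Q$, depending only on $F$ and $W$, such that
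\[
\E\,\KL(Q\|\hat Q)\le\log\Big(1+\frac{\min\{M,2\kappa\}}{s+1}\Big).
\]
\end{lemma}

\begin{proof}
By $\KL\le\log(1+\chi^2)$ and Jensen's inequality, it suffices to bound $\E\chi^2(Q\|\hat Q)$. We give one choice of $\hat Q$ for each term of the minimum.

\textbf{The term $2\kappa$.} Under $W_{v'}$, the ratio $W_v/W_{v'}$ has mean $1$ and lies in $[e^{-\epsilon},e^\epsilon]$. Hence $\chi^2(W_v\|W_{v'})\le(e^\epsilon-1)(1-e^{-\epsilon})=\kappa$. If $s=0$, take $\hat Q=W_1$ and use convexity.

If $s\ge1$, let $V_1,\dots,V_s$ be the draws, put $Y_l=W_{V_l}(z)$, and take $\hat Q(z)=\frac1s\sum_lY_l$. Since $1/\hat Q\le\frac1s\sum_l1/Y_l$, symmetry gives
\[
\E\chi^2(Q\|\hat Q)\le\E\int\frac{(\hat Q-Q)^2}{Y_1}.
\]
For fixed $z$ the $Y_l$ are i.i.d.\ with mean $Q(z)$. If $V'$ is a further independent draw and $Y'=W_{V'}(z)$, then
\[
\E[(\hat Q-Q)^2\mid Y_1]=\frac{(Y_1-Q)^2+(s-1)\operatorname{Var}Y'}{s^2}\le\frac{\E[(Y'-Y_1)^2\mid Y_1]}s .
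\]
Therefore $\E\chi^2(Q\|\hat Q)\le\frac1s\E\chi^2(W_{V'}\|W_{V_1})\le\kappa/s\le2\kappa/(s+1)$.

\textbf{The term $M$.} Take Laplace's estimate $\hat\lambda_v=(F_v+1)/(s+M)$ and $\hat Q=\sum_v\hat\lambda_vW_v$. Each count $F_v$ is binomial, so $\lambda_v\E[1/(F_v+1)]\le1/(s+1)$. By data processing,
\[
1+\E\chi^2(Q\|\hat Q)\le\sum_v\lambda_v^2\,\E[1/\hat\lambda_v]\le\frac{s+M}{s+1}.\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}

Put $m=\lceil4096\,n\Lambda/d\rceil$. Let $\mathbf x=(x_1,\dots,x_m)$ consist of independent uniform points of $\{\pm d^{-1/2}\}^d$. Let $P=\frac1m\sum_a\delta_{x_a}$, with mean $\mu=\frac1m\sum_ax_a$.

\begin{lemma}\label{lem:bayes}
For any $(N,M,\epsilon)$-protocol, the server's view $\mathcal T$ satisfies
\[
\E\norm{\mu-\E[\mu\mid\mathcal T]}^2\ge\frac3{4m}.
\]
\end{lemma}

\begin{proof}
Write $X_i=x_{A_i}$ with $A_i$ i.i.d.\ uniform on $[m]$. Revealing the $A_i$ to the server can only lower the error. Condition on them and on the server's randomness, all of which are independent of $\mathbf x$. The quantizer $\lambda^{(i)}$ and the randomizer used at step $i$ are now functions of $Z_{<i}$. Write $\mathbf Z=(Z_1,\dots,Z_n)$.

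\textbf{Step 1: Auxiliary histograms.} Let $s_0=k/(128r)$ and $s=\lfloor s_0\rfloor$. Since $r\ge1$ and $1+128rM/k\le128re^r$,
\begin{equation}\label{eq:7r}
\log\big(e(1+M/s_0)\big)\le1+\log128+\log r+r\le7r .
\end{equation}
If $\lambda^{(i)}$ has not been used before step $i$, draw $s$ fresh labels from $\lambda^{(i)}(\cdot\mid x_a)$ for every $a\in[m]$, and let $\mathbf F_i$ be the list of these $m$ histograms. Otherwise let $\mathbf F_i$ be empty. The protocol never sees these variables.

If $s\ge1$, then $k=d/N$, and a histogram takes at most $\binom{M+s}s\le(e(1+M/s))^s$ values. The last expression increases with $s$, so by~\eqref{eq:7r} its logarithm is at most $7rs_0\le d/(16N)$. If $s=0$, a histogram takes one value. Whether $\mathbf F_i$ is empty is determined by $Z_{<i}$, and at most $N$ of the lists are nonempty. Thus
\begin{equation}\label{eq:hist}
\sum_iI(\mathbf x;\mathbf F_i\mid\mathbf F_{<i},Z_{<i})\le md/16 .
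\end{equation}

\textbf{Step 2: Information in one message.} Given $(\mathbf x,\mathbf F_{\le i},Z_{<i})$, the law $Q_i$ of $Z_i$ is the image of $\lambda^{(i)}(\cdot\mid x_{A_i})$ under the current randomizer. For any law $\hat Q_i$ determined by $(\mathbf F_{\le i},Z_{<i})$,
\[
I(\mathbf x;Z_i\mid\mathbf F_{\le i},Z_{<i})\le\E\,\KL(Q_i\|\hat Q_i).
\]
The lists $\mathbf F_{\le i}$ contain a histogram for the pair $(\lambda^{(i)},x_{A_i})$. Because the protocol never sees it, it is still the histogram of $s$ independent draws from $\lambda^{(i)}(\cdot\mid x_{A_i})$ after conditioning on $(\mathbf x,Z_{<i})$. Apply Lemma~\ref{lem:predict} under this conditioning. Using $1/(s+1)\le\min\{1,1/s_0\}$, inequality~\eqref{eq:7r}, and $\log(1+256y)\le256\log(1+y)$, we get
\begin{equation}\label{eq:msg}
I(\mathbf x;Z_i\mid\mathbf F_{\le i},Z_{<i})\le\min\big\{7r,\ 256\log(1+\kappa\min\{1,r/k\})\big\}.
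\end{equation}
If $\Lambda<d$, the chain rule with~\eqref{eq:hist} and~\eqref{eq:msg} gives
\[
I(\mathbf x;\mathbf Z)\le md/16+256\,n\Lambda\le md/8 .
\]
If $\Lambda=d$ the same bound holds, because $I(\mathbf x;\mathbf Z)$ is at most the entropy of $(X_1,\dots,X_n)$, which is at most $nd\log2$.

\textbf{Step 3: From information to error.} For a uniform sign $\sigma$, Pinsker's inequality gives $\E(\E[\sigma\mid\mathbf Z])^2\le2I(\sigma;\mathbf Z)$. The $md$ signs of $\mathbf x$ are independent, so their mutual informations with $\mathbf Z$ sum to at most $I(\mathbf x;\mathbf Z)$. Hence
\[
\sum_a\E\norm{\E[x_a\mid\mathbf Z]}^2\le\frac2d\,I(\mathbf x;\mathbf Z)\le\frac m4 .
\]
The likelihood of $\mathbf Z$ is a product of $n$ factors, each involving only one $x_a$. So $x_1,\dots,x_m$ remain independent given $\mathbf Z$, and
\[
\E\norm{\mu-\E[\mu\mid\mathbf Z]}^2=\frac1{m^2}\sum_a\big(1-\E\norm{\E[x_a\mid\mathbf Z]}^2\big)\ge\frac3{4m}.\qedhere
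\]
\end{proof}

The lemma gives $\mathcal R_n^*\ge3/(4m)$, which is of order $\min\{1,d/(n\Lambda)\}$.

Now take a pipeline of bias at most $1/2$, and let $n=\lfloor d/(4096\Lambda)\rfloor$. If $n\ge1$, then $m=1$ and $P$ is a point mass. Running the pipeline $n$ times is a protocol, since the server may draw the indices itself. The average of the decoded vectors has error at most $1/4+\MSE/n$, so $\MSE\ge n/2$. Including the case $n=0$, we obtain $1+\MSE\ge(n+1)/2\ge d/(8192\Lambda)$. \qed

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:main}}\label{app:upper}

\textbf{Step 1: Quantizer parameters.} Let $G(h)$ be the least member of $\{1,2,4,\dots\}$ that is at least $2d/(Nh)$. Then
\[
G(h)\le\max\{1,4d/(Nh)\}\le4k,\qquad 2G(1)\le\min\{M,8k\}.
\]
Given a real budget $M'\in[2G(1),M]$, let $h$ be the largest power of two with $h\le d$ and $G(h)2^h\le M'$. By maximality, either $2h>d$ or $M'<4k\cdot4^h$. Since $e+4^{h+1}\le e^{3h}$,
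\begin{equation}\label{eq:h}
3h\ge\min\{d,\log(e+M'/k)\}.
\end{equation}
Put $G=G(h)$ and $N'=\lceil2d/(Gh)\rceil\le N$. Then $2d\le D\le2d+Gh\le6d$. In this subsection we take $M'=M$. Then $h\ge\min\{d,r\}/3$ and $G\le12\max\{1,k/r\}$, so
\begin{equation}\label{eq:hG}
\min\{h,\log(1+\kappa/G)\}\ge\Lambda/12 .
\end{equation}

\textbf{Step 2: Privacy, length and mean.} The pair $(a,\ell)$ is independent of the label, so the randomizer is $\epsilon$-LDP. It has $(h/t)G2^t\le G2^h\le M$ outputs.

A uniformly random symbol $(g',\sigma')$ contributes zero to the mean of $\tilde y$, and $\E_\ell[H_{\ell i}H_{\ell g_1}]=\mathbf 1\{i=g_1\}$. Given $J$ and the label, the mean of $\tilde y$ is therefore $(\alpha't/h)\bar\sigma$, where $\bar\sigma\in\R^D$ equals $\sigma$ on block $(J,g_1,g_2)$ and is zero elsewhere. The conditional mean of $\hat x$ is thus the codeword
\begin{equation}\label{eq:code}
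c=\frac{DB}h\Phi\bar\sigma,\qquad\text{which satisfies}\qquad\E c=\Phi y=x,\quad\norm c^2\le\frac{36K^2d}h .
\end{equation}

\textbf{Step 3: Second moment.} Since $\norm{\tilde y}^2=G_1t$, we always have $\norm{\hat x}^2\le36K^2d\,\Gamma$, where $\Gamma=G_1/(t\alpha'^2)$. Let $L=e^\epsilon$, and note that $\kappa\le L$.
\begin{itemize}[leftmargin=*]
\item If $L\le4$, take $t=G_2=1$. Then $\Gamma=G(L+1)^2/(L\kappa)\le7G/\kappa$.
\item If $4<L\le4G$, take $t=1$, and let $G_2$ be the largest power of two not exceeding $\min\{G,L/2\}$. Then $G_2\ge L/4$ and $1/\alpha'\le7/3$, so $\Gamma\le22G/\kappa$.
\item If $L>4G$, take $G_2=G$, and let $t$ be the largest power of two not exceeding $\min\{h,\log_2(L/G)\}$. Then $1/\alpha'\le7/3$ and $2t\ge\min\{h,\log(1+\kappa/G)\}$.
\end{itemize}
In every case $\Gamma\le22/\min\{h,\log(1+\kappa/G)\}$. By~\eqref{eq:hG}, $\norm{\hat x}^2=O(d/\Lambda)$. As $\Lambda\le d$, this gives $1+\MSE^*=O(d/\Lambda)$. The better of averaging $n$ decoded messages and returning $0$ gives the bound on $\mathcal R_n^*$. \qed

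\section{Proofs for Flat Randomized Response}\label{app:flat}

Put $\alpha=\alpha_M=(1+M/\eta)^{-1}$. Flat-RR has $W_v(z)=\alpha/\eta+\alpha\mathbf 1\{z=v\}$.

\subsection{A Direction Nearly Orthogonal to All Codewords}

\begin{lemma}\label{lem:dir}
Let $E\subseteq\R^d$ be a subspace of dimension $d'\ge d/2$, and let $w$ be a law on $[N]$. Let $u_{j\ell}\in B_2^d$ for $j\in[N]$ and $\ell\in[M]$, and define
\[
\gamma_j(\theta)=\max_\ell\frac{\ip{u_{j\ell}}\theta^2}{\log(e+\ell/k)} .
\]
Some unit vector $\theta\in E$ satisfies $\sum_jw_j\gamma_j(\theta)\le300/d$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in $E$.

Suppose $N\le d$, so that $Nk=d$. With $\tau_\ell^2=6\log(e+\ell/k)$,
\[
2\sum_{j,\ell}e^{-\tau_\ell^2/2}\le2N\int_0^\infty(e+y/k)^{-3}\,dy=d/e^2\le d' .
\]
By (F2), with probability at least $e^{-d'}$ we have $\gamma_j(g)\le6$ for all $j$. By (F3), $\Pr(\norm g^2\le d'/25)\le(e/25)^{d'/2}<e^{-d'}$. So some $g$ with $\norm g^2>d/50$ has $\gamma_j(g)\le6$ for all $j$. Take $\theta=g/\norm g$.

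Suppose $N>d$, so that $k=1$. For $y\ge4$, a union bound gives $\Pr(\gamma_j(g)>y)\le\sum_\ell(e+\ell)^{-y/2}\le e^{1-y/2}$. Hence
\[
\E\sum_jw_j\gamma_j(g)\le5=(5/d')\,\E\norm g^2 .
\]
Some $g\ne0$ therefore has $\sum_jw_j\gamma_j(g)\le10\norm g^2/d$, and we again normalize.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}

\textbf{Part 1: Lower bound.} Write $\varphi_{j\ell}=\varphi(j,\ell)$ and $T_j=\sum_\ell\norm{\varphi_{j\ell}}^2$. Let $S=\sup_x\E_x\norm{\hat x}^2$, so that $S\le2(1+\MSE)$. By the form of $W$, every $x$ satisfies
\begin{equation}\label{eq:energy}
\E_x\big[\norm{\varphi_{JV}}^2+T_J/\eta\big]\le S/\alpha .
\end{equation}
For a unit vector $\theta$, the bias bound gives $\ip{\E_\theta\hat x-\E_{-\theta}\hat x}\theta\ge1$. The uniform part of $W$ cancels in this difference. So for some $x\in\{\theta,-\theta\}$,
\begin{equation}\label{eq:signal}
\alpha\,\E_x|\ip{\varphi_{JV}}\theta|\ge1/2 .
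\end{equation}
Together, \eqref{eq:energy} and~\eqref{eq:signal} give $S\ge1/(4\alpha)$. This handles the term $d$ in the minimum.

Put $\psi(y)=\log(1+y/k)$ and $\Lambda'=\min\{r,\psi(\eta)\}$. For each $j$, order the labels by decreasing codeword norm, so that $\norm{\varphi_{j\ell}}^2\le T_j/\ell$. We claim that for $\ell>d/(2N)$,
\begin{equation}\label{eq:rank}
\norm{\varphi_{j\ell}}^2\log(e+\ell/k)\le3\Lambda'\big(\norm{\varphi_{j\ell}}^2+T_j/\eta\big).
\end{equation}
If $\Lambda'=r$, this follows from $\ell\le M$. Suppose instead that $\Lambda'=\psi(\eta)$. Since $\ell\ge k/2$, we have $\log(e+\ell/k)\le3\psi(\ell)$. For $\ell\le\eta$, use $\psi(\ell)\le\psi(\eta)$. For $\ell>\eta$, concavity gives $\norm{\varphi_{j\ell}}^2\psi(\ell)\le T_j\psi(\ell)/\ell\le T_j\psi(\eta)/\eta$. This proves~\eqref{eq:rank}.

Let $E$ be the orthogonal complement of all $\varphi_{j\ell}$ with $\ell\le d/(2N)$. Its dimension is at least $d/2$. Take $\theta\in E$ from Lemma~\ref{lem:dir}, applied to the normalized codewords, with zero codewords left as zero. Then for all $j$ and $\ell$,
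\[
\ip{\varphi_{j\ell}}\theta^2\le3\Lambda'\gamma_j(\theta)\big(\norm{\varphi_{j\ell}}^2+T_j/\eta\big).
\]
The law of $J$ is $w$ for every input. So~\eqref{eq:signal}, Cauchy--Schwarz and~\eqref{eq:energy} yield
\[
\frac14\le\alpha^2\cdot3\Lambda'\cdot\frac{300}d\cdot\frac S\alpha,
\qquad\text{that is,}\qquad S\ge\frac d{3600\,\alpha\Lambda'} .
\]

\textbf{Part 2: Upper bound.} Use the index and quantizer of Appendix~\ref{app:upper} with budget $M'=\min\{M,\max\{8k,\eta\}\}$. Decode each of its $G2^h$ labels as $c/\alpha$, with $c$ as in~\eqref{eq:code}, and decode all other labels as $0$. For each index the codewords sum to zero, by the symmetry $\sigma\mapsto-\sigma$. The pipeline is therefore unbiased, and
\[
\E\norm{\hat x}^2\le\frac{36K^2d}{\alpha h}\Big(1+\frac{M'}\eta\Big).
\]
If $\eta\ge8k$, then $M'=\min\{M,\eta\}$, and~\eqref{eq:h} gives $3h\ge\min\{d,\Lambda'\}$. If $\eta<8k$, then $1+M'/\eta\le16k/\eta\le16/\psi(\eta)$. In both cases the bound is $O(d/(\alpha\min\{d,\Lambda'\}))$, and $d/(\alpha\min\{d,\Lambda'\})\ge1$. \qed

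\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Here $k=d$ and $r=(1+o(1))\log(M/d)$. We must show that $\MSE^*=(2+o(1))d^2/(\kappa r)$.

\subsection{Lower Bound}

Take an unbiased pipeline with finite MSE, and feed it $X$ uniform on $B_2^d$. Let $Q$ be the law of $Z$ and $\Sigma=\E\hat x\hat x^\top$. Then $\E\hat x=0$, $\Sigma\succeq\E XX^\top\succ0$, and $\operatorname{Tr}\Sigma\le1+\MSE$.

\textbf{Step 1: Whitened codewords are short.} Put $a_v=\Sigma^{-1/2}\int\varphi\,W_v=\Sigma^{-1/2}\int\varphi\,(W_v-Q)$. Testing against unit vectors and applying Cauchy--Schwarz in $L^2(Q)$ gives $\norm{a_v}^2\le\chi^2(W_v\|Q)$.

For fixed $z$, the variable $W_V(z)$ has mean $Q(z)$ and lies in an interval $[y,e^\epsilon y]$. Its variance is at most $(e^\epsilon y-Q(z))(Q(z)-y)$, whose maximum over $y$ is $\kappa Q(z)^2/4$. Hence $\E\norm{a_V}^2\le\kappa/4$.

\textbf{Step 2: Volume comparison.} Let $\rho^2=(1+1/d)\kappa/4$. By Markov's inequality, the inputs with $\E_x\norm{a_V}^2\le\rho^2$ fill at least a fraction $1/(d+1)$ of the ball. For such an input, $\Sigma^{-1/2}x=\E_xa_V$ lies in $\rho\,\mathcal C$, where $\mathcal C$ is the convex hull of the vectors $\pm a_v/\norm{a_v}$ with $a_v\ne0$. Since $(\det\Sigma)^{1/d}\le\operatorname{Tr}\Sigma/d$,
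\begin{equation}\label{eq:vol}
(d+1)^{-1/d}\le\rho\,\operatorname{vr}(\mathcal C)\sqrt{(1+\MSE)/d}.
\end{equation}

\textbf{Step 3: The volume of $\mathcal C$.} Let $\tau^2=2(r+\log r)$. As $M\le de^r$, (F2) shows that $\tau\mathcal C^\circ$ has Gaussian measure at least $e^{-2d/r}=e^{-o(d)}$. The centered ball of the same volume has at least this measure, so by (F3) its radius is at least $(1-o(1))\sqrt d$. By (F4), $\operatorname{vr}(\mathcal C)\le(1+o(1))\sqrt{2r/d}$. Substituting in~\eqref{eq:vol} gives $1+\MSE\ge(2-o(1))d^2/(\kappa r)$.

\subsection{Upper Bound}

Fix $\delta\in(0,1/2)$. Implied constants may depend on $\delta$ and $\epsilon$. Put $L=e^\epsilon$ and $R=(1-\delta)\sqrt{2r}$. Let $P_0$ be the law of $\xi\in\R^d$ with independent coordinates, each equal to $\sqrt L$ with probability $1/(L+1)$ and to $-1/\sqrt L$ otherwise. They have mean $0$ and variance $1$. For a small constant $a=a(\delta,\epsilon)>0$, let
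\[
\mathcal K=\{y:\norm y\le R,\ \norm y_\infty\le a\}.
\]

\textbf{Step 1: The codebook.} For $y\in\mathcal K$, let $P_y$ be the product law with the same support as $P_0$ and with mean $y$. Under $P_y$, coordinate $i$ contributes mean $(1+O(a))y_i^2/2$ and variance $O(y_i^2)$ to $\log(dP_y/dP_0)$. For small $a$, this log-ratio thus has mean at most $(1-\delta)r$ and variance $O(r)$. By Chebyshev's inequality, it exceeds $(1-\delta/2)r$ with probability $o(1)$, uniformly in $y$.

For $\theta\ne0$, the variable $Y=\ip{\xi-y}\theta$ is, under $P_y$, a sum of independent centered terms of bounded kurtosis. So $\E Y^4=O((\E Y^2)^2)$. By Cauchy--Schwarz and H\"older,
\[
P_y(Y>0)\ge\frac{(\E|Y|)^2}{4\E Y^2}\ge\frac{(\E Y^2)^2}{4\E Y^4}=\Omega(1).
\]
Changing measure, every closed halfspace that meets $\mathcal K$ has $P_0$-mass $\Omega(e^{-(1-\delta/2)r})$.

Draw $M-2d=(1-o(1))de^r$ points from $P_0$. By (F5), for large $d$ they meet all such halfspaces with probability at least $1/2$. By separation, their convex hull then contains $\mathcal K$. Since $\log M=O(\sqrt d)$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, all of them satisfy $|\sum_i\xi_i|\le d^{4/5}$. Fix points with both properties and call them the \emph{dense} labels. The remaining $2d$ labels are the vectors $\pm e_i$, which we call \emph{sparse}.

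\textbf{Step 2: The quantizer.} Write $x=x'+x''$, where $x''$ keeps the coordinates of magnitude greater than $a/R$. Then $Rx'\in\mathcal K$ and $\norm{x''}_1\le R/a$. With probability $1-\delta$, draw a dense label $\xi$ with mean $Rx'$. With probability $\delta$, draw a sparse label $u$ with mean $(a/R)x''$. Set $u=0$ for dense labels and $\xi=0$ for sparse ones. Then
\[
\E\xi=(1-\delta)Rx',\qquad\E u=\delta(a/R)x'' .
\]

\textbf{Step 3: The randomizer and decoder.} The randomizer picks one of two modes independently of the label, and reveals its choice. Let $\beta=\sqrt\kappa/2$.

The first mode has probability $1-\delta$. It outputs $i\in[d]$ with probability $(1-\delta)(1+\beta\xi_i)/d$, and outputs $\bot$ otherwise. We have $1+\beta\xi_i\in[\frac{L+1}{2L},\frac{L+1}2]$, and $\bot$ has probability $\delta+o(1)$ uniformly over labels. So this mode is $\epsilon$-LDP for large $d$. With $e_\bot=0$, the vector $\hat\xi=\beta^{-1}\big(\frac d{1-\delta}e_i-\mathbf 1\big)$ has conditional mean $\xi$. Decode as $\hat x=\hat\xi/((1-\delta)^2R)$.

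The second mode has probability $\delta$. It outputs a uniform $\sigma\in\{\pm1\}^d$ together with a sign $\zeta$ of mean $\tanh(\epsilon/2)\ip\sigma u$. This is $\epsilon$-LDP, and $\hat u=\zeta\sigma/\tanh(\epsilon/2)$ has conditional mean $u$. Decode as $\hat x=R\hat u/(a\delta^2)$.

The two modes contribute $x'$ and $x''$ to the mean, so $\E\hat x=x$. Moreover,
\[
\E\norm{\hat x}^2\le\frac{(1+o(1))\,d^2}{(1-\delta)^6\beta^2R^2}+O(rd)=\frac{2+o(1)}{(1-\delta)^8}\cdot\frac{d^2}{\kappa r},
\]
because $r^2=o(d)$. Letting $\delta\to0$ finishes the proof. \qed

\section{Proof of Corollary~\ref{cor:sco}}\label{app:sco}

Block SSTQ gives unbiased subgradients with second moment $O(d/\Lambda)$. Averaged projected SGD on the unit ball then has excess loss $O(\sqrt{d/(n\Lambda)})$. The point $0$ has excess loss at most $1$.

For the lower bound, take $f(u;X)=\ip uX$, with the prior and the value of $m$ from Lemma~\ref{lem:bayes}. The gradient is $X$ at every point, so the lemma applies. An output $\hat u\in B_2^d$ has excess loss $\norm\mu+\ip{\hat u}\mu$. Since $\E\norm\mu^2=1/m$, the lemma gives $\E\norm{\E[\mu\mid\mathcal T]}^2\le1/(4m)$. Hence $\E\ip{\hat u}\mu\ge-1/(2\sqrt m)$.

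Each coordinate of $\sqrt d\,\mu$ is an average of $m$ independent signs, so $\E\norm\mu^4\le3/m^2$. H\"older's inequality then gives $\E\norm\mu\ge1/\sqrt{3m}$. The expected excess loss is at least $(1/\sqrt3-1/2)/\sqrt m$, which has the claimed order. \qed

\end{document}
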